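\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Limits of Rate Assignment in Event-Triggered Newton-Based
Extremum Seeking for Scalar Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how large a Hessian-independent convergence rate
$\lambda$ can be assigned in event-triggered extremum seeking when
control updates are at least $\tau$ apart. The controllers are
deterministic and the measurements are noise-free. The maps are scalar
and static, and their Hessian has unknown size but varies by at most a
known factor $\kappa$, so that $\kappa=1$ is the quadratic case. If the
exponential bound has prefactor one, the largest value of $\lambda\tau$
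is exactly the root of $\kappa^2\xi=1+e^{-\xi}$. For any fixed larger
prefactor and $\kappa\to\infty$, the best value for the input error is of
order $1/\ln\kappa$. For the output error, controllers that always move
toward the extremum, as the average Newton law does, reach only the order
$1/(\sqrt{\kappa}\ln\kappa)$, whatever their trigger. The same holds for
periodic controllers. The leading constants of these limits are found.
Finally, an event-triggered controller that repeatedly backs away from
the extremum attains the order $1/\ln\kappa$ for the output error, and
this order is optimal.
\end{abstract}

\begin{keyword}
Extremum Seeking, Event-Triggered Control, Dwell Time, Scalar Maps,
Fundamental Limitations.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Extremum seeking dates back to the work of \citet{L:1922} on electric
railways. Its modern theory begins with the local stability proof of
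\citet{KW:2000}, which \citet{TNM:2006} extended to large sets of initial
conditions. In these gradient schemes, the unknown curvature of the map
sets the speed of convergence. Newton-based schemes cancel it by
estimating the Hessian or its inverse \citep{MMB:2010,GKN:2012}. They have
since been studied for strictly convex scalar maps \citep{MKN:2024} and
modified to converge in fixed time \citep{PK:2020}.

All of those designs update the control continuously. Event-triggered
control instead holds each value until a monitored condition calls for a
new one \citep{T:2007}, and it can outperform periodic sampling
\citep{AB:2002}. A network or an actuator needs a minimum time between
updates. This dwell time is either derived from the trigger or imposed by
a timer \citep{APDN:2016}.

The two techniques were combined first for the gradient method; see
\citet{R:2023}. Then \citet{R:2025} proposed an event-triggered Newton
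scheme for scalar quadratic maps. They state exponential bounds on the
input and output errors, with prefactor one and a rate chosen by the user,
together with a dwell time. They also indicate that the approach is meant
for non-quadratic maps. A multivariable version appears in
\citet{R:2026a}. More recently, \citet{R:2026b,R:2026c} analyzed gradient
schemes without averaging, with guaranteed dwell times that shrink as the
dither frequency grows. These are sufficient conditions for particular
triggers on quadratic maps. To our knowledge, the best possible
combination of rate, prefactor and dwell time has not been determined.

In this paper, we study that combination over all deterministic
controllers, for noise-free scalar maps whose Hessian varies by at most a
factor $\kappa$. The obstruction is that every update commits the actuator
for a time $\tau$, while the map may stiffen just beyond the region
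explored so far. We find the largest product of rate and dwell time
exactly for prefactor one, and asymptotically in $\kappa$ for larger
prefactors, except for one constant that we locate within a factor
$1.33$. For the output error, no choice of trigger or gain makes the
average Newton law optimal. A factor of order $\sqrt{\kappa}$ is gained by
retreating from the extremum and spending the dwell time on known ground.
Periodic sampling cannot obtain this gain.

Several ingredients come from elsewhere. The class of maps is the scalar
case of the stable-Hessian class of \citet{KSJ:2018}, whose rate for the
damped Newton method is also of order $\kappa^{-2}$. Modifying a map where
it has not been observed is the resisting-oracle argument of
\citet{NY:1983}. The familiar $\sqrt{\kappa}$ oracle bounds, including the
second-order one of \citet{AS:2016}, need high dimension; here that factor
arises with a single input, from the bound on the transient. Geometrically
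growing excursions are classical in search on a line, where our ratio
$3.591\ldots$ is optimal for randomized search \citep{BN:1970,KRT:1996}.

\emph{Notation:} Primes denote derivatives with respect to the input, and
$e$ is Euler's number. Unless another limit is indicated, $o(\cdot)$ and
$\mathcal{O}(\cdot)$ refer to $\kappa\to\infty$, and $f\sim g$ means
$f/g\to1$. A smooth map is one of class $C^\infty$.

\section{Problem Formulation}

We keep the loop of \citet{R:2025},
\begin{align}
y(t)&=Q(\theta(t))\,,\qquad \theta(t)=\hat{\theta}(t)+S(t)\,,
\label{eq:loop}\\
\dot{\hat{\theta}}(t)&=u_k\,,\qquad t\in[t_k,t_{k+1})\,.\label{eq:hold}
\end{align}
The dither satisfies $|S(t)|\le a$, the usual choice being
$S(t)=a\sin(\omega t)$. The origin is placed at $\hat{\theta}(0)=0$, and
the control is zero before the first event $t_0\ge0$. We call
$[t_k,t_{k+1})$ a \emph{hold}. If there are finitely many events, the last
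hold is unbounded.

\subsection{Maps with an Unknown Hessian}

For $\kappa\ge1$, let $\mathcal{Q}_\kappa$ consist of the $C^2$ maps
$Q:\mathbb{R}\to\mathbb{R}$ with
\begin{align}
\mu:=\inf|Q''|>0\,,\qquad L:=\sup|Q''|\le\kappa\mu\,.
\end{align}
Each has a unique extremum $Q^\ast=Q(\theta^\ast)$. The class is invariant
under multiplication by nonzero constants, so a guarantee that is uniform
over it is independent of the size and sign of the Hessian. The class
$\mathcal{Q}_1$ is exactly the family of quadratic maps in \citet{R:2025}.

\subsection{Input and Output Errors}

Performance is measured by either of
\begin{align}
d_\theta(x)=|x-\theta^\ast|\,,\qquad
d_y(x)=\sqrt{2|Q(x)-Q^\ast|/L}\,.
\end{align}
The second is the output error expressed in input units, and the two
coincide for quadratic maps. The standard inequalities
$2\mu|Q-Q^\ast|\le(Q')^2\le2L|Q-Q^\ast|$ give, away from $\theta^\ast$,
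\begin{align}
\sqrt{\mu/L}\le|d_y'|\le1\,,\qquad
d_\theta/\sqrt{\kappa}\le d_y\le d_\theta\,.\label{eq:lip}
\end{align}
In particular, both errors are $1$-Lipschitz.

\section{Event-Triggered Control with a Dwell Time}

The next definition restricts only the spacing of the events and the
information on which they are based.

\begin{definition}\label{def:controller}
A controller with dwell time $\tau>0$ consists of a dither and a
deterministic rule producing the pairs $(t_k,u_k)$, such that:
\begin{enumerate}
\item $t_{k+1}-t_k\ge\tau$ for all $k$;
\item the pairs with $t_k\le t$ do not change if $Q$ is replaced by a map
that agrees with it on an open set containing all points at distance at
most $a$ from $\hat{\theta}([0,t])$.
\end{enumerate}
\end{definition}

Item~2 allows any causal processing of $y$, including demodulation,
Riccati filters, and static or dynamic triggers. It also covers the
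associated average systems.

\begin{definition}\label{def:achievable}
Let $d\in\{d_\theta,d_y\}$, $M\ge1$ and $s(t):=Me^{-\lambda t}$. The triple
$(M,\lambda,\tau)$ is \emph{achievable} for $d$ if there is $R>0$ such
that, for every $\varepsilon>0$, some controller with dwell time $\tau$
and $a\le\varepsilon$ ensures
\begin{align}
d(\theta(t))\le s(t)\,d(0)+\varepsilon\,,\qquad\forall t\ge0\,,
\label{eq:spec}
\end{align}
for all $Q\in\mathcal{Q}_\kappa$ with $|\theta^\ast|\le R$.
\end{definition}

Rescaling the input shows that if one radius $R$ works, then all do.
Rescaling time shows that $\lambda$ and $\tau$ matter only through their
product. Achievability persists when $\lambda$ is decreased or $M$ is
increased. We write $\Lambda_\theta(M,\kappa)$ and $\Lambda_y(M,\kappa)$
for the suprema of $\lambda\tau$ over the achievable triples.

A superscript on $\Lambda_y$ restricts the controllers as follows.
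\begin{itemize}
\item \emph{Descent} (des): $u_k(\theta^\ast-\hat{\theta}(t_k))\ge0$
whenever $|\hat{\theta}(t_k)-\theta^\ast|>\varepsilon$.
\item \emph{Periodic} (per): $t_k=t_0+k\tau$ for all $k$.
\item \emph{Safe}: $d_y(\theta(t))\le d_y(0)+\varepsilon$ for all $t$.
\end{itemize}
The average Newton law
$u_k=-K\Gamma_{\rm av}(t_k)\hat{G}_{\rm av}(t_k)$ of \citet{R:2025} is of
descent type under every trigger and every gain $K>0$, provided that the
estimate $\Gamma_{\rm av}$ of the inverse Hessian has the correct sign.
Indeed, the average gradient estimate $\hat{G}_{\rm av}$ has the sign of
$Q'(\hat{\theta})$ when $|\hat{\theta}-\theta^\ast|>a$.

\section{Newton-Based Control Laws}\label{sec:laws}

Four laws will show that our limits can be reached. We describe them for
an ideal loop $\dot{x}=u$, $x(0)=0$, $t_0=0$, in which $Q$, $Q'$ and $Q''$
are read at the visited points. Appendix~\ref{app:ach} realizes them in
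the dithered loop (\ref{eq:loop})--(\ref{eq:hold}).

If $Q'(0)=0$, the control stays zero. Otherwise the initial readings let
us replace $Q(x)$ by $\pm Q(\pm x)$, so that $Q$ is convex and
$\theta^\ast>0$. Put $g=-Q'$ and
\begin{align}
\ell&=\frac{g(0)}{\kappa Q''(0)}\,,\qquad h(x)=\min_{[0,x]}Q''\,,
\nonumber\\
\Delta(x)&=Q(0)-Q(x)\,.\label{eq:Delta}
\end{align}
Thus $\ell$ is the initial Newton step divided by $\kappa$. From
$L/\kappa\le Q''(0)\le\kappa\mu$, one gets
\begin{align}
\ell\le\frac{g(0)}{L}\le d_y(0)\le\theta^\ast
\le\frac{g(0)}{\mu}\le\kappa^2\ell\,.\label{eq:bracket}
\end{align}
The optimizer becomes known as soon as $x$ reaches it, because $Q'$
vanishes there. Let $\xi_\kappa$ be the positive root of
\begin{align}
\kappa^2\xi=1+e^{-\xi}\,,
\end{align}
and let $\gamma=\xi_1-1=0.2784\ldots$, so that $\ln(1/\gamma)=1+\gamma$.
Write $x_k=x(k\tau)$ and $s_k=s(k\tau)$.

\begin{description}
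\item[{\bf(C1)}] \emph{Single ramp.} Apply $u_0=\lambda\kappa^2\ell$. If
$x$ reaches $\theta^\ast$ at a time $t\ge\tau$, stop there. If it does so
earlier, apply $u_k=-\lambda(x_k-\theta^\ast)$ at $t_k=k\tau$, $k\ge1$.

\item[{\bf(C2)}] \emph{Expanding steps.} Take $t_k=k\tau$,
$u_0=\ell/\tau$ and $u_k=s_{k+2}x_k/\tau$ for $k\ge1$. At the first $k$
with $x_k\ge\theta^\ast$, apply $(\theta^\ast-x_k)/\tau$ instead, and apply
zero afterwards.

\item[{\bf(C3)}] \emph{Output-limited steps.} Proceed as in (C2), but with
\begin{align}
u_k=\frac{s_{k+2}}{\tau}\sqrt{\frac{2\Delta(x_k)}{\kappa h(x_k)}}\,,
\qquad k\ge1\,.\label{eq:C3}
\end{align}

\item[{\bf(C4)}] \emph{Run-up.} In round $j=0,1,\ldots$, leave the origin
with speed $\gamma^{-j}\ell/\tau$. Stop permanently if $\theta^\ast$ is
reached within time $\tau/\gamma$. Otherwise, at that time, return to the
origin in one hold of length $\tau$ and begin the next round.
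\end{description}

\section{Convergence Rate Analysis}

The standing assumptions are collected below.
\begin{description}
\item[{\bf(A1)}] The map belongs to $\mathcal{Q}_\kappa$. The ratio
$\kappa$ is known, while $\theta^\ast$, $Q^\ast$, $\mu$, $L$ and the sign
of $Q''$ are not.
\item[{\bf(A2)}] The output is measured continuously and exactly, and the
loop has no delay.
\item[{\bf(A3)}] The controllers satisfy Definition~\ref{def:controller}.
\end{description}
\medskip

Define the dilogarithmic function
\begin{align}
\Phi(M)=\int_1^M\frac{\ln(1+r)}{r}\,dr\,.
\end{align}

\begin{proposition}\label{prop:ach}
Under (A1)--(A3), for every $\kappa\ge1$, the laws of
Section~\ref{sec:laws} achieve $(M,\lambda,\tau)$ in the following cases.
\begin{itemize}
\item (C1), for both errors, if $M=1$ and $\lambda\tau\le\xi_\kappa$.
\item (C2), for $d_\theta$, if
\begin{align}
\frac{\Phi(M)}{\lambda\tau}\ge2\ln\kappa+3\ln(1+M)\,.\label{eq:suf2}
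\end{align}
\item (C3), for $d_y$, if
\begin{align}
\frac{M-1}{\lambda\tau}\ge\frac{\sqrt{\kappa}}{4}(2\pi+\ln\kappa)
+\frac{3M}{2}(2+\ln\kappa)\,.\label{eq:suf3}
\end{align}
\item (C4), for both errors, if
\begin{align}
\frac{\gamma\ln M}{\lambda\tau}\ge2\ln\kappa+1\,.\label{eq:suf4}
\end{align}
\end{itemize}
The laws (C2) and (C3) are periodic and of descent type, and (C4) is safe.
\end{proposition}

\begin{pf}
The proof is given in Appendix~\ref{app:ach}. \hfill$\square$
\end{pf}

\begin{theorem}\label{thm:main}
Let (A1)--(A3) hold.

(i) For every $\kappa\ge1$,
\begin{align}
\Lambda_\theta(1,\kappa)=\Lambda_y(1,\kappa)=\xi_\kappa\,.
\end{align}

(ii) If $M=M(\kappa)$ satisfies $\inf M>1$ and $\ln M=o(\ln\kappa)$, in
particular if $M>1$ is fixed, then
\begin{align}
\Lambda_\theta(M,\kappa)\sim\frac{\Phi(M)}{2\ln\kappa}\,.
\end{align}

(iii) For fixed $M>1$,
\begin{align}
\Lambda_y^{\rm des}(M,\kappa)\sim\Lambda_y^{\rm per}(M,\kappa)
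\sim\frac{4(M-1)}{\sqrt{\kappa}\,\ln\kappa}\,.
\end{align}

(iv) For fixed $M>1$,
\begin{align}
\frac{\gamma}{2}-o(1)\le\frac{\ln\kappa}{\ln M}\,\Lambda_y(M,\kappa)
&\le\frac{1}{2e}+o(1)\,,\label{eq:free}\\
\Lambda_y^{\rm safe}(M,\kappa)&\sim\frac{\gamma\ln M}{2\ln\kappa}\,.
\label{eq:safe}
\end{align}

All the upper bounds remain valid if (\ref{eq:spec}) is required only for
the smooth maps in $\mathcal{Q}_\kappa$.
\end{theorem}

\begin{pf}
The proof is given in Appendix~\ref{app:lim}. \hfill$\square$
\end{pf}

\emph{Cost of a prescribed rate.} Fix $\lambda$ and $\tau$. We have
$\Phi(M)/\ln^2M\to1/2$ as $M\to\infty$. Hence, for
$\ln M=c\sqrt{\lambda\tau\ln\kappa}$, part (ii) gives
$\Lambda_\theta\to c^2\lambda\tau/4$. The infimum of the achievable
prefactors for the input error is therefore
\begin{align}
M=\exp\left((2+o(1))\sqrt{\lambda\tau\ln\kappa}\right).
\end{align}
Any rate can thus be assigned, but not with a prefactor that is uniform in
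$\kappa$.

\emph{Cost of Hessian independence.} Suppose that a number
$\bar{L}\in[L,\kappa\mu]$ were known. One could then replace $h$ in
(\ref{eq:C3}) by the constant $\bar{L}/\kappa$. The logarithm disappears
from (\ref{eq:angle}) below, and the same proof achieves
$\lambda\tau\sim2(M-1)/(\pi\sqrt{\kappa})$. The factor $\ln\kappa$ in part
(iii) is therefore due to not knowing the size of the Hessian.

\emph{Quadratic maps.} For $\kappa=1$, part (i) reads
$\lambda\tau\le1.2784\ldots$, and its proof uses a single map. In
\citet{R:2025}, the stated rate and dwell time have, as $\omega\to\infty$,
the product
\begin{align}
\frac{1-\sigma}{\max\{|H^\ast|,1/|H^\ast|\}}\;
\frac{\beta^2/\sigma^2}{1+\beta/\sigma}\,,\label{eq:source}
\end{align}
where $H^\ast$ is the Hessian, and $\sigma\in(0,1)$ and $\beta>|H^\ast|$
are trigger parameters. For $H^\ast=1$, $\sigma=1/2$ and $\beta=2$, this is
$1.6$. The two statements thus cannot both hold on a fixed neighborhood
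with an arbitrarily small residual. The numerator $\beta^2/\sigma^2$ comes
from an extra factor in the printed solution of the comparison equation in
their appendix. Without it, (\ref{eq:source}) is below
$\sigma(1-\sigma)/(1+\sigma)\le3-2\sqrt{2}$, less than one seventh of the
optimum.

\section{Numerical Results}

Table~\ref{tab:rates} lists the largest products $\lambda\tau$ certified
by Proposition~\ref{prop:ach}. The entries are evaluations of its
formulas, not simulations. The column for (C1) is optimal, while the other
columns are sufficient values.

\begin{table}[h]
\centering
\caption{Certified values of $\lambda\tau$.}\label{tab:rates}
\begin{tabular}{ccccc}
\hline
 & (C1) & (C2), $d_\theta$ & (C3), $d_y$ & (C4), $d_y$\\
$\kappa$ & $M=1$ & $M=2$ & $M=2$ & $M=2$\\
\hline
$10$   & $2.0\times10^{-2}$ & $0.078$ & $0.051$  & $0.034$\\
$10^2$ & $2.0\times10^{-4}$ & $0.049$ & $0.021$  & $0.019$\\
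$10^3$ & $2.0\times10^{-6}$ & $0.036$ & $0.0076$ & $0.013$\\
$10^4$ & $2.0\times10^{-8}$ & $0.028$ & $0.0024$ & $0.0099$\\
\hline
\end{tabular}
\end{table}

At $\kappa=100$, allowing $M=2$ instead of $M=1$ multiplies the assignable
input rate by more than $240$. The benefit of retreating appears later:
the guarantee for (C4) overtakes that for (C3) between $\kappa=10^2$ and
$\kappa=10^3$.

\section{Conclusion}

For noise-free scalar maps, a dwell time limits the rate that
deterministic extremum seeking can assign with a given prefactor. The
limit does not involve the size of the Hessian, but it does involve its
variation $\kappa$. It is of order $\kappa^{-2}$ for prefactor one and
$1/\ln\kappa$ for larger prefactors. For the output error, the latter
order requires both aperiodic updates and motion away from the extremum.
The constant in (\ref{eq:free}) remains open between $0.139$ and $0.184$.
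Our laws rely on exact derivative readings, and their behavior under noise
has not been analyzed. The maps used for the limits are smooth but, for
$\kappa>1$, not analytic.

\appendix
\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

Parts A--C show that the ideal trajectories satisfy
\begin{align}
d(x(t))\le s(t)\,d(0)\,,\qquad\forall t\ge0\,.\label{eq:ideal}
\end{align}
Part D transfers this bound to the dithered loop.

\begin{flushleft}\underline{A. The Single Ramp}\end{flushleft}

By (\ref{eq:bracket}), $u_0\ge\lambda g(0)/\mu\ge\lambda\theta^\ast$.
Moreover, $d_y(0)\le g(0)/\sqrt{\mu L}$, so
$u_0\sqrt{\mu/L}\ge\lambda d_y(0)$. In view of (\ref{eq:lip}), both errors
satisfy
\[
d(x(t))\le(1-\lambda t)\,d(0)\le e^{-\lambda t}d(0)
\]
until $x$ reaches $\theta^\ast$. If this happens at a time $t\ge\tau$, we
are done. Otherwise, for the rest of the first hold,
\[
0\le x(t)-\theta^\ast\le(\kappa^2\lambda\tau-1)\ell
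\le e^{-\lambda\tau}d(0)\,.
\]
On later holds,
$x(t_k+r)-\theta^\ast=(1-\lambda r)(x_k-\theta^\ast)$. Since
$\lambda r\le\xi_1$, we have $|1-\lambda r|\le e^{-\lambda r}$. Together
with $d\le d_\theta$, this proves (\ref{eq:ideal}).

\begin{flushleft}\underline{B. The Periodic Laws}\end{flushleft}

Suppose that $x_k<\theta^\ast\le x_{k+1}$. For $k=0$ there is no
overshoot, because $\ell\le\theta^\ast$. For $k\ge1$, the overshoot is at
most $u_k\tau\le s_{k+2}d(0)$. For (C2), this follows from
$x_k<\theta^\ast$. For (C3), it follows from $\kappa h\ge L$ and
$\Delta\le Q(0)-Q^\ast$. As $x$ rests at $\theta^\ast$ from time
$(k+2)\tau$ on, (\ref{eq:ideal}) holds after the crossing.

Before the crossing, $d(x(t))\le d(0)$. Let $t_M=(\ln M)/\lambda$ and
$N=\lfloor t_M/\tau\rfloor$. Since $s\ge1$ on $[0,t_M]$, it remains to rule
out $x_N<\theta^\ast$ with no earlier crossing. Suppose that this occurs.
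Each of (\ref{eq:suf2}) and (\ref{eq:suf3}) implies $N\ge3$. For a positive
increasing function $F$,
\begin{align}
\sum_{k=1}^{N-1}F(s_{k+2})\ge\frac1\tau\int_0^{t_M}\!F(s(t))\,dt-3F(M)\,.
\label{eq:riemann}
\end{align}

For (C2), take $F(r)=\ln(1+r)$. The sum is $\ln(x_N/\ell)$ and the
integral is $\Phi(M)/\lambda$. Then (\ref{eq:suf2}) gives
$x_N\ge\kappa^2\ell\ge\theta^\ast$, a contradiction.

For (C3), consider the decreasing function $m=\sqrt{h/(2\Delta)}$ on
$(0,\theta^\ast)$. We claim that
\begin{align}
\int_0^{\theta^\ast}m(x)\,dx\le\frac\pi2+\frac{\ln\kappa}{4}\,.
\label{eq:angle}
\end{align}
First let $h$ be any nonincreasing step function with $\mu\le h\le Q''$,
and set $\varphi=\arctan(\sqrt{2h\Delta}/g)\in(0,\pi/2)$. Between the jumps
of $h$, the relations $\Delta'=g$ and $g'=-Q''$ give
\[
\varphi'=m\,\frac{g^2+2\Delta Q''}{g^2+2\Delta h}\ge m\,.
\]
Also, $\partial\varphi/\partial\ln h=\frac14\sin2\varphi\le\frac14$, so the
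jumps lower $\varphi$ by at most $\frac14\ln\kappa$ in total. This proves
(\ref{eq:angle}) for step functions. The actual $h$ is continuous and
nonincreasing, and the claim follows by monotone approximation from below.

Write $m_k=m(x_k)$. By (\ref{eq:C3}),
$x_{k+1}-x_k=s_{k+2}/(\sqrt{\kappa}\,m_k)$. Using $r\ge1+\ln r$, we get, for
$1\le k<N$,
\[
\sqrt{\kappa}\int_{x_k}^{x_{k+1}}\!\!m\,dx\ge s_{k+2}\frac{m_{k+1}}{m_k}
\ge s_{k+2}-M\ln\frac{m_k}{m_{k+1}}\,.
\]
From (\ref{eq:bracket}), $\Delta(\ell)\ge g(0)\ell/2$ and
$\Delta(x_N)\le g(0)^2/(2\mu)\le\kappa^2g(0)\ell/2$. Hence
$m_1/m_N\le\kappa^{3/2}$. Summing over $k$ and using (\ref{eq:angle}) gives
\[
\sum_{k=1}^{N-1}s_{k+2}<\frac{\sqrt{\kappa}}{4}(2\pi+\ln\kappa)
+\frac{3M}{2}\ln\kappa\,.
\]
By (\ref{eq:riemann}) with $F(r)=r$, the sum is at least
$(M-1)/(\lambda\tau)-3M$. This contradicts (\ref{eq:suf3}).

\begin{flushleft}\underline{C. The Run-Up}\end{flushleft}

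Whenever round $j$ begins, $\gamma^{-j}\ell\le\theta^\ast$. For $j=0$ this
is (\ref{eq:bracket}), and for $j\ge1$ it holds because the previous round
failed. The optimizer therefore cannot be reached less than $\tau$ after
leaving the origin, and the dwell time is respected.

The same inequality and (\ref{eq:bracket}) give $(1+\gamma)j\le2\ln\kappa$.
A failed round lasts $(1+\gamma)\tau/\gamma$, and the final one at most
$\tau/\gamma$. Thus $x$ stops at $\theta^\ast$ by the time
$(2\ln\kappa+1)\tau/\gamma$, which is at most $(\ln M)/\lambda$ by
(\ref{eq:suf4}). Until then, $x\in[0,\theta^\ast]$ and $d(x)\le d(0)$. This
proves (\ref{eq:ideal}) and safety.

\begin{flushleft}\underline{D. Realization with a Sinusoidal Dither}
\end{flushleft}

Let $|\theta^\ast|\le R$. By (\ref{eq:ideal}) and (\ref{eq:lip}),
$|x-\theta^\ast|\le\sqrt{\kappa}MR$. Each hold lasts at least $\tau$, so
$|u_k|\le V:=2\sqrt{\kappa}MR/\tau$. Take $S(t)=a\sin(\omega t)$ with
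$a=\varepsilon/2$ and $T:=2\pi/\omega\le a/(2V)$. Wait one period, and then
follow $\hat{\theta}(t)=x(t-T)$.

For $t\ge T$, the input $\theta$ sweeps the interval
$[\hat{\theta}(t)-a/2,\hat{\theta}(t)+a/2]$ during $[t-T,t]$. The recorded
pairs $(\theta,y)$ determine $Q$ there, so every reading used by the law
is a causal function of the measurements. Finally,
$|\theta(t)-x(t)|\le a+VT\le\varepsilon$. As $d$ is $1$-Lipschitz,
(\ref{eq:spec}) follows. The descent, periodic and safe properties are
preserved. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:lim}

Proposition~\ref{prop:ach} supplies all the lower bounds on $\Lambda$. For
the upper bounds, let $(M,\lambda,\tau)$ be achievable, with $R$ as large
as needed. Since $a\le\varepsilon$, (\ref{eq:spec}) implies
\begin{align}
d(\hat{\theta}(t))\le s(t)\,d(0)+2\varepsilon\,.\label{eq:spec2}
\end{align}
Part A proves (i). Part B constructs the maps that Parts C--E use to prove
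(ii)--(iv).

\begin{flushleft}\underline{A. Prefactor One}\end{flushleft}

In this part, $o(1)$ refers to $\varepsilon\to0$. Take smooth maps $Q_+$
and $Q_-$ with $Q_\pm(0)=0$, $Q_\pm'(0)=-1$ and monotone second
derivatives, equal to $1$ on $(-\infty,2\varepsilon]$ and to
$\kappa^{\pm1}$ on $[3\varepsilon,\infty)$. They belong to
$\mathcal{Q}_\kappa$, and their optimizers tend to $\kappa^{\mp1}$. By
Definition~\ref{def:controller}, they produce the same $(t_0,u_0)$, and
hence the same trajectory up to $t_0+\tau$. By (\ref{eq:spec2}), $t_0$ is
finite for small $\varepsilon$.

For $Q_-$, we have $d_y\ge d_\theta/\sqrt{\kappa}$ and
$d_y(0)\to\sqrt{\kappa}$. For either error, (\ref{eq:spec2}) at time $t_0+r$
then gives
\[
u_0r\ge\kappa(1-e^{-\lambda r})-o(1)\,,\qquad0<r\le\tau\,.
\]
For $Q_+$, the two errors coincide to the right of the optimizer, and
$d_y(0)\le d_\theta(0)$. Hence (\ref{eq:spec2}) at time $t_0+\tau$ gives
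\[
u_0\tau\le(1+e^{-\lambda\tau})/\kappa+o(1)\,.
\]
Eliminate $u_0$, let $\varepsilon\to0$, and then let $r\to0$. The result is
$\kappa^2\lambda\tau\le1+e^{-\lambda\tau}$, that is,
$\lambda\tau\le\xi_\kappa$.

\begin{flushleft}\underline{B. Power-Law Maps and Hidden Walls}
\end{flushleft}

From now on $\kappa$ is large. For $\alpha\in(0,1/2]$, define $B$, $\eta$
and $\nu$ by
\[
(1+B)^{1+\alpha}=\frac\kappa2\,,\qquad\eta=\frac{1}{\alpha\kappa}\,,\qquad
\nu=\frac{1}{\ln\kappa}\,.
\]
Fix a smooth convex $Q\in\mathcal{Q}_\kappa$, with $Q''$ nonincreasing,
such that
\begin{align}
Q'(x)=-(1+x)^{-\alpha}\,,\qquad0\le x\le B\,.
\end{align}
Such a map exists because $Q''(0)/Q''(B)=\kappa/2$. Its optimizer satisfies
$\theta^\ast>B$. On $[0,B]$, the function (\ref{eq:Delta}) is
$\Delta(x)=((1+x)^{1-\alpha}-1)/(1-\alpha)$.

For a trajectory $x$, denote the explored interval by $I(t)=x([0,t])$ and
its right end by $X(t)$.

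\begin{lemma}\label{lem:wall}
There is a solution $x$ of (\ref{eq:hold}), with $x(0)=0$ and dwell time
$\tau$, that satisfies (\ref{eq:ideal}) for $Q$ and has the following
property. Let $t_k$ be an event with $b:=X(t_k)<B$, let $z=1+b$, and let
$t\in[t_k,t_k+\tau]$. If $d=d_\theta$, then
\begin{align}
|x(t)-(b+\eta z)|\le s(t)(b+\eta z)\,.\label{eq:wallin}
\end{align}
If $d=d_y$, then
\begin{align}
\operatorname{dist}(x(t),I(t_k))\le
s(t)\bigg[\sqrt{\frac{2\eta zb}{1-\alpha}}+\eta z\bigg]+\eta z\,.
\label{eq:wallout}
\end{align}
In addition, $u_k\ge0$ at such events if the controllers are of descent
type, $t_k=t_0+k\tau$ if they are periodic, and $x\ge0$ if they are safe.
\end{lemma}

\begin{pf}
Run the controller for each $\varepsilon\le1$ on $Q$, and call its
decisions $(t_k^\varepsilon,u_k^\varepsilon)$. Missing events are recorded
as $(\infty,0)$. By (\ref{eq:spec2}) and the dwell time, the values
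$u_k^\varepsilon$ are uniformly bounded. Along a diagonal sequence
$\varepsilon\to0$, we have $t_k^\varepsilon\to t_k\in[k\tau,\infty]$ and
$u_k^\varepsilon\to u_k$ for every $k$. The trajectories then converge
locally uniformly to a solution $x$, which inherits the dwell time,
(\ref{eq:ideal}) and the three additional properties.

Write $I(t_k)=[b^-,b]$ and let $\delta>0$. Choose a smooth map $W_\delta$
that equals $Q$ on $[b^--\delta,b+\delta]$ and satisfies
\[
Q''\le W_\delta''\le\kappa Q''(b+2\delta)\,,
\]
with equality on the right outside $[b^--2\delta,b+2\delta]$. Since $Q''$
is nonincreasing, $W_\delta''\ge Q''(b+2\delta)$ everywhere. Hence
$W_\delta\in\mathcal{Q}_\kappa$, and its optimizer lies in
$(0,\theta^\ast]$.

For small $\varepsilon$ in the sequence, the runs on $W_\delta$ and on $Q$
make the same decisions up to and including $t_k^\varepsilon$. They
therefore coincide up to $t_k^\varepsilon+\tau$. Apply (\ref{eq:spec2}) to
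$W_\delta$, let $\varepsilon\to0$, and then let $\delta\to0$. It follows
that, on $[0,t_k+\tau]$, $x$ satisfies (\ref{eq:ideal}) for the $C^1$ map
$W$ that equals $Q$ on $I(t_k)$ and has curvature $L_W=\kappa Q''(b)$
outside it.

The optimizer of $W$ is $b+|Q'(b)|/L_W=b+\eta z$, which gives
(\ref{eq:wallin}). The output error of $W$ satisfies
\[
d_y(0)^2=\frac{2\Delta(b)}{L_W}+\eta^2z^2
=\frac{2\eta(z^2-z^{1+\alpha})}{1-\alpha}+\eta^2z^2\,,
\]
and $z^2-z^{1+\alpha}\le zb$. Moreover, $d_y(x)=|x-b-\eta z|$ for $x\ge b$,
and $d_y(x)\ge b^--x$ for $x\le b^-$. These facts give (\ref{eq:wallout}).
\hfill$\square$
\end{pf}

The lemma limits how fast $x$ can explore. We next show how far it must
go. Define $t_\ast$ by $s(t_\ast)=1-\nu$, and $b_\ast\in(0,B)$ by
$\Delta(b_\ast)=\nu\Delta(B)$. Concavity of $\Delta$ gives
$b_\ast\le\nu B$. At time $t_\ast$, (\ref{eq:ideal}) gives
$x\ge\nu\theta^\ast$ if $d=d_\theta$, and
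$\Delta(x)\ge\nu\Delta(\theta^\ast)$ if $d=d_y$. In both cases, $x$ first
reaches $b_\ast$ at a time
\begin{align}
t'\le t_\ast=(\ln M+o(1))/\lambda\,.\label{eq:deadline}
\end{align}
The formula for $\Delta$ gives
$(1+b_\ast)^{1-\alpha}\ge\nu(1+B)^{1-\alpha}$, and hence
\begin{align}
\ln b_\ast\ge\left(\frac{1}{1+\alpha}-o(1)\right)\ln\kappa\,.
\label{eq:far}
\end{align}
In what follows, the last hold is cut off at $t'$, so that
Lemma~\ref{lem:wall} applies at every event considered. The length of a
hold is written $p\tau$. Thus $p\ge1$, except possibly for the last hold.

In Parts C and E we take $\alpha=\nu$ and set $Y=X+\eta/\nu^2$. For large
$\kappa$ we have $\eta\le\nu^2$. With (\ref{eq:far}), this yields
\begin{align}
\eta(1+X)\le\nu^2Y\,,\qquad
\ln\frac{Y(t')}{Y(0)}\ge(2-o(1))\ln\kappa\,.\label{eq:Y}
\end{align}

\begin{flushleft}\underline{C. Input Error}\end{flushleft}

Define $\bar{s}$ by $1+\bar{s}=(1+\nu)(1+s)$, so that $\bar{s}\ge1$ on
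$[0,t_\ast]$. Let $\rho=X-x$ be the depth of retreat, and put
$w=\bar{s}(t_k+\tau)$. Inequality (\ref{eq:wallin}) at $t_k$ and at
$t_k+\tau$, together with (\ref{eq:Y}), gives
\begin{align}
\rho(t_k)\le\bar{s}(t_k)Y(t_k)\,,\qquad u_k\tau\le wY(t_k)+\rho(t_k)\,.
\label{eq:two}
\end{align}

We claim that a hold with $p\ge1$ multiplies $P:=Y+\rho$ by at most
$1+pw$. If $X$ does not increase, the hold ends at an event, and the claim
follows from the first inequality of (\ref{eq:two}) at that event. If $X$
increases, the hold ends with $\rho=0$. Since $w\ge1$, the final value of
$P$ is then at most
\[
(1+pw)Y(t_k)+(p-1)\rho(t_k)\le(1+pw)P(t_k)\,.
\]
By the same computation, a last hold with $p<1$ multiplies $P$ by at most
$1+\bar{s}(0)$.

For $p\ge1$, we compare
\[
\ln(1+pw)=\ln(1+w)+\int_1^p\frac{w\,dr}{1+rw}
\]
with $\int_0^p\ln(1+\bar{s}(t_k+r\tau))\,dr$. The part of the latter over
$[0,1]$ is at least $\ln(1+w)$. On $[1,p]$, its integrand dominates
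$w/(1+rw)$ if $w\le2$, since $2/3<\ln2$. It also does so if $\bar{s}\ge2$
throughout the hold, since $1<\ln3$. As $\bar{s}$ is decreasing, at most
one hold falls under neither case. For that hold, the excess is at most
$\ln p-(p-1)\ln2\le\ln2$.

Summing over the holds gives
\[
\ln\frac{Y(t')}{Y(0)}\le\frac1\tau\int_0^{t_\ast}\!\ln(1+\bar{s})\,dt
+\ln\big(4(1+M)\big)\,.
\]
The integral equals
\[
t_\ast\ln(1+\nu)+\frac1\lambda\int_{1-\nu}^M\frac{\ln(1+r)}{r}\,dr\,.
\]
This is $(1+o(1))\Phi(M)/\lambda$, because $\Phi(M)\ge\ln2\,\ln M$ and
$\inf M>1$. Now (\ref{eq:Y}) and $\ln M=o(\ln\kappa)$ give
$\lambda\tau\le(1+o(1))\Phi(M)/(2\ln\kappa)$, proving (ii).

\begin{flushleft}\underline{D. Output Error: Descent and Periodic Control}
\end{flushleft}

Take $\alpha=1/3$, so that $\eta=3/\kappa$. Fix $c>4(M-1)$. It suffices to
exclude $\lambda\tau=c/(\sqrt{\kappa}\ln\kappa)$ for all large $\kappa$. Put
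$z(t)=1+X(t)$ and $A=3/\sqrt{\kappa}+9/\kappa$. Since $s\ge1/2$ on
$[0,t_\ast]$, (\ref{eq:wallout}) gives
\[
x(t_k+\tau)\le X(t_k)+As(t_k)z(t_k)\,.
\]
It follows that, throughout the hold,
\begin{align}
z(t_k+r)\le z(t_k)\big(1+As(t_k)\,r/\tau\big)\,.\label{eq:slow}
\end{align}
In the periodic case, this is because $r\le\tau$, $x$ is affine, and
$x(t_k)\le X(t_k)$. In the descent case, it is because $x=X$, so that
$u_k\tau\le As(t_k)z(t_k)$.

For large $\kappa$ we have $2\lambda\tau\le A$, and therefore
\[
e^{\lambda r}-1\le\lambda re^{\lambda r}
=\frac{\lambda r\,s(t_k)}{s(t_k+r)}\le\frac{As(t_k)\,r}{\tau}\,.
\]
The logarithmic derivative of the right side of (\ref{eq:slow}) is thus at
most $As(t_k+r)/\tau$. Integrating over all the holds,
\[
\ln z(t')\le\frac{A(M-1+\nu)}{\lambda\tau}
=\left(\frac{3(M-1)}{c}+o(1)\right)\ln\kappa\,.
\]
Since $3(M-1)/c<3/4$, this contradicts (\ref{eq:far}) and proves (iii).

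\begin{flushleft}\underline{E. Output Error: General and Safe Control}
\end{flushleft}

Return to $\alpha=\nu$. By (\ref{eq:wallout}) and (\ref{eq:Y}), $x$ stays
within
\[
\zeta:=4M\nu\,Y(t_k)
\]
of $I(t_k)$ during $[t_k,t_k+\tau]$. In particular,
$|u_k|\tau\le|I(t_k)|+\zeta$, where $|I|$ denotes length. At the end of the
hold, the explored interval therefore has length at most
$\max\{p,1\}(|I(t_k)|+\zeta)$.

Now let $P=|I|+\eta/\nu^2$, so that $P\ge Y$ and $P(0)=Y(0)$. Each hold
increases $\ln P$ by at most
\begin{align}
\ln\max\{p,1\}+4M\nu\,.\label{eq:gain}
\end{align}
We have $\ln p\le p/e$, and there are at most $t'/\tau+1$ holds. By
(\ref{eq:Y}),
\[
(2-o(1))\ln\kappa\le\left(\frac1e+4M\nu\right)\frac{t'}{\tau}+4M\nu\,.
\]
Together with (\ref{eq:deadline}), this proves (\ref{eq:free}).

For safe controllers, $x\ge0$ and $P=Y$, so only the holds that increase
$X$ contribute. If such a hold starts at $x=X$, then $u_k\tau\le\zeta$, and
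$\ln P$ grows by at most $4M\nu p$. If it starts at $x<X$, it is preceded
by a hold of length at least $\tau$ that did not increase $X$. The two
holds last at least $(1+p)\tau$ together, and different such pairs are
disjoint. Moreover,
\[
\ln p\le\ln(1/\gamma)+\gamma p-1=\gamma(1+p)\,,
\]
so (\ref{eq:gain}) is at most $(\gamma+4M\nu)(1+p)$. Summing gives
\[
(2-o(1))\ln\kappa\le(\gamma+4M\nu)\,t'/\tau\,,
\]
and (\ref{eq:deadline}) yields (\ref{eq:safe}). Every map on which a
controller was run in this appendix is smooth, which proves the last
assertion of the theorem. \hfill$\square$

\end{document}
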